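# Bootstrap Confidence Bands for a Smoothed Poisson Intensity When Window Counts Grow Arbitrarily Slowly

Claude

*Autonomous unpublished manuscript*

A kernel estimator of a smooth Poisson intensity is consistent at a point once the bandwidth $h$ tends to zero and the expected count per window tends to infinity. Theory for asymptotically exact simultaneous bands asks for more: the count must outgrow $\log(1/h)$, usually by a power. We show that the logarithm is unnecessary. A band of empirical likelihood type, calibrated by resampling the data points, covers the mean of the estimator on a fixed interior interval with asymptotically exact probability, however slowly the count diverges. This includes bandwidths at which some windows are empty and the percentile-$t$ critical value is infinite. The kernel is the triweight or a smoother member of its family. The intensity need not be continuous, but may change by at most a bounded factor over one bandwidth. If it is also bounded by a multiple of its average, the result extends to resamples of fixed size and to density estimation. An example shows that exactness can fail when the count stays bounded.

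KEY WORDS: Change of measure; Empirical likelihood; Inhomogeneous Poisson process; Kernel estimation; Scan statistic.

## 1. INTRODUCTION

Cowling, Hall, and Phillips (1996) introduced bootstrap confidence bands for a Poisson intensity $\lambda=l\mu$, with $\mu$ fixed and $l\to\infty$. They noted that the kernel estimator is consistent exactly when $h\to0$ and $hl\to\infty$. Their theory for bands, on the other hand, assumes that $hl$ exceeds a power of $l$. We ask whether their resampling methods can produce an asymptotically exact band under the pointwise consistency condition alone.

Write $m$ for the order of the expected count in a window, and put $L=\log(1/h)$. The usual justification of a band is a Gaussian approximation to the whole estimation error, as in Bickel and Rosenblatt (1973), Rio (1994), and Chernozhukov, Chetverikov, and Kato (2014). This needs $m$ to exceed a power of $L$. Parallel restrictions govern the bootstrap for $p$ means of samples of size $n$. Deng and Zhang (2020) assumed that $(\log p)^5=o(n)$, and Fan, Hall, and Yao (2007), who calibrated each test separately, assumed that $(\log p)^2=o(n)$. Recent work by Imai (2026) and Su (2026) refines critical values and widths relative to the Gaussian benchmark. Concentration inequalities, such as that of Portier (2026), avoid Gaussian approximation but do not aim at exact coverage.

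All the asymptotically exact kernel bands known to us require at least $m/L\to\infty$, and this looks like a natural limit. When $m=o(L)$ some windows are empty, so the estimator is not even uniformly consistent. (See Deheuvels and Mason 1992 for the boundary case.) The resampling distribution is then badly wrong in some windows, and a band depends on the most extreme window.

We prove that $m\to\infty$ is nevertheless enough, provided that the percentile-$t$ statistic is replaced by a likelihood ratio. The assumptions are a kernel proportional to $(1-v^2)_+^a$ with $a\ge3$, and an intensity that changes by a bounded factor over a bandwidth. The target is the mean of the estimator. Thus the logarithm of the number of windows may exceed the number of observations in each by any amount. Because no continuity is assumed, the result cannot be obtained by simulating from a heavily smoothed pilot estimate.

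Several ingredients are borrowed. Empirical likelihood is due to Owen (1988), and Hall and Owen (1993) used it to construct kernel bands, with bootstrap calibration as one option. Its dual form is a supremum of true log-likelihood ratios, a fact exploited in the betting intervals of Waudby-Smith and Ramdas (2024). Rivera and Walther (2013) used the good tail behavior of likelihood ratios to scan Poisson processes. Our change of measure is that of Siegmund and Yakir (2000). Related tail approximations for smoothed Poisson fields with a specified null intensity were given by Rabinowitz and Siegmund (1997) and Zhang, Yakir, Xia, and Siegmund (2016). What we add is a tail approximation that holds for every ratio of $m$ to $L$ and for the atomic intensities produced by resampling, together with a bound of matching order for windows where the data are atypical.

Section 2 constructs the band, and Section 3 states its properties. Section 4 records what remains open. Proofs are in the Appendix.

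## 2. METHODOLOGY

### 2.1 Summary

Section 2.2 recalls the estimator and two resampling methods, and shows how percentile-$t$ breaks down for sparse data. The likelihood band is defined in Section 2.3, and its width is described in Section 2.4.

### 2.2 Estimator and Resampling Methods

Let $X_1,\ldots,X_N$ be the points of a Poisson process on $(0,1)$ with intensity $\lambda$. Fix $a\ge3$, and put
$$w(v)=(1-v^2)_+^a,\qquad \kappa=\int w,\qquad w_i(x)=w\{(x-X_i)/h\}.$$
The estimator with kernel $w/\kappa$ is
$$\hat\lambda(x)=(\kappa h)^{-1}\sum_i w_i(x).$$
We seek a band for $E\hat\lambda$ on $\mathcal S=[\varepsilon,1-\varepsilon]$ with coverage $\alpha$, where $0<\varepsilon<\frac12$ and $0<\alpha<1$ are fixed.

We use two of the resampling methods of Cowling et al. (1996) and keep their numbering. Let $\mathcal X$ denote the data.

*Method 2.* Draw a Poisson number of points, with mean $N$, from $\mathcal X$ with replacement. (The original mean, $\int\hat\lambda$, differs from $N$ only through edge effects.)

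*Method 3.* Draw exactly $N$ points from $\mathcal X$ with replacement.

The symmetric percentile-$t$ band uses a quantile of $\sup|\hat\lambda^*-\hat\lambda|/(\hat\lambda^*)^{1/2}$, where an asterisk refers to the resample. Suppose that $h\lambda\to\infty$ and $h\lambda=o(L)$ uniformly on some fixed subinterval of $\mathcal S$. With probability tending to 1, the subinterval contains order $h^{-1}$ disjoint windows holding between 1 and $L/2$ data points. Under method 2 these windows are empty in the resample independently, each with probability at least $h^{1/2}$. Hence the critical value is infinite with probability tending to 1. One sparse stretch ruins the band, even where data are plentiful.

### 2.3 The Likelihood Band

Put $\bar s=L/(2\log L)$. Let $b(s)=0$ for $s\ge0$, and $b(s)=4s^2/(1-4s^2)$ for $-\frac12<s<0$. For a candidate value $y$ of $E\hat\lambda(x)$, define
$$R(x,y)=\sup_{-1/2<s\le\bar s}\Big[\sum_i\log\{1+sw_i(x)\}-s\kappa hy-b(s)\Big].\tag{1}$$
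When $y=E\hat\lambda(x)$, the first two terms form the log-likelihood ratio of the intensity $\lambda(\cdot)[1+sw\{(x-\cdot)/h\}]$ against $\lambda$. This is so whatever the shape of $\lambda$ inside the window. The barrier $b$ and the cap $\bar s$ regularize the two ends of the range of $s$.

Let $R^*$ be the version of (1) computed from a resample, and put
$$T=\sup_{x\in\mathcal S}R\{x,E\hat\lambda(x)\},\qquad T^*=\sup_{x\in\mathcal S}R^*\{x,\hat\lambda(x)\}.$$
With $\hat c$ denoting the $\alpha$ quantile of $T^*$ given $\mathcal X$, the band is
$$\mathcal B=\{(x,y):x\in\mathcal S,\ y\ge0,\ R(x,y)\le\hat c\}.\tag{2}$$
It contains the graph of $E\hat\lambda$ if and only if $T\le\hat c$.

### 2.4 Shape and Width

Write $\Psi(s)=\sum_i[sw_i(x)-\log\{1+sw_i(x)\}]$. Rearranging (1) shows that the section of $\mathcal B$ at $x$ runs from $\max\{0,\hat\lambda-d_-/(\kappa h)\}$ to $\hat\lambda+d_+/(\kappa h)$, where
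$$d_-=\inf_{0<s\le\bar s}\frac{\hat c+\Psi(s)}{s},\qquad d_+=\inf_{-1/2<s<0}\frac{\hat c+b(s)+\Psi(s)}{|s|}.$$
On each side of zero, $\Psi(s)/|s|$ increases with $|s|$ and equals $\frac12\{1+O(s)\}|s|\sum w_i^2$. Under the conditions of Section 3, $\hat c/L\to1$ in probability. So wherever $\sum w_i^2/L\to\infty$, both half-widths are asymptotic to $(2L)^{1/2}$ times the standard error $(\sum w_i^2)^{1/2}/(\kappa h)$. This is the classical first-order width.

In general $d_\pm$ is at most a constant multiple of $(L\sum w_i^2)^{1/2}+L$, with probability tending to 1. Where $m=o(L)$ the band is wide relative to $\lambda$. It remains finite, however, and such stretches do not affect its first-order width elsewhere.

## 3. THEORY

Limits are taken as $h\to0$. The intensity is a positive measurable function that may depend on $h$. For a constant $C_0$, we assume that
$$\lambda(x)\le C_0\lambda(y)\quad\text{whenever }|x-y|\le h,\tag{3}$$
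$$h\inf\lambda\to\infty.\tag{4}$$
If $\lambda=l\mu$ with $\mu$ bounded away from zero and infinity, then (3) is automatic and (4) says that $hl\to\infty$. The conditions also allow very dense and very sparse stretches within one data set.

**Theorem 3.1.** Assume (3) and (4), and use method 2. There are constants $c_h=L+O(\log\log L)$ such that, for every real $z$,
$$P(T\le c_h+z)\to\exp(-e^{-z}),$$
$$P(T^*\le c_h+z\mid\mathcal X)\to\exp(-e^{-z})\quad\text{in probability}.$$
Consequently,
$$P\{(x,E\hat\lambda(x))\in\mathcal B\ \text{ for all }x\in\mathcal S\}\to\alpha.\tag{5}$$

Because the dependence of $\lambda$ on $h$ is arbitrary, (5) holds uniformly over all intensities that satisfy (3) and $h\inf\lambda\ge m_h$, for any prescribed $m_h\to\infty$.

The mechanism is as follows. On a block a few bandwidths long, the probability that $R$ reaches a level $c\sim L$ is asymptotic to
$$\frac{e^{-c}}{\log(e+L/m)}\int A,\tag{6}$$
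where $A$ depends on the local shape of the intensity and on the limit of $L/m$ (Lemma A.1). For a studentized statistic the intensity enters the exponent, so errors in estimating it are magnified by a power of $L$. In (6) it enters only the prefactor, and consistency without any rate is enough to estimate that.

A small proportion of blocks contain data that do not resemble the intensity. We show that their bootstrap exceedance probabilities are still at most of order $e^{-c}/\log L$, apart from a power of the count and a negligible remainder (Lemma A.2). The factor $1/\log L$ is essential here. A bound that lost any diverging function of $L$ would force a minimum growth rate on $m$.

The next result treats samples and resamples of fixed size.

**Theorem 3.2.** Assume (3), (4), and $\sup\lambda\le C_0\int_0^1\lambda$. Then the conclusions of Theorem 3.1 hold for method 3. They also hold, for either method, if $n=\int_0^1\lambda$ is an integer and the data are $n$ independent observations with density $\lambda/n$.

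In particular, for any density on $(0,1)$ that is bounded away from zero and infinity, the ordinary bootstrap gives an asymptotically exact band for the mean of the kernel density estimator whenever $h\to0$ and $nh\to\infty$.

Finally, condition (4) cannot simply be omitted.

**Theorem 3.3.** Let $\lambda\equiv m/h$, where $m$ is fixed and $0<m\le1/\kappa$, and use method 2. Then the probability in (5) tends to 1.

This statement concerns the band (2), and its proof uses the cap $\bar s$. It does not rule out other constructions for bounded counts.

## 4. CONCLUSIONS

Under (3), resampling the data points calibrates a simultaneous band as soon as the expected count per window diverges. Neither uniform consistency nor a Gaussian approximation to the estimator is needed. The logarithmic conditions in earlier theory therefore do not mark a limit of the bootstrap itself.

We give no rate of convergence and make no claim about small samples. The band is for $E\hat\lambda$, so bias must be handled separately if the target is $\lambda$. Kernels with rougher edges, including the quartic, are not covered by our proofs.

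## APPENDIX: PROOFS

### A.1 Notation

Measure distance in units of $h$. The data are then Poisson with mean measure $h\lambda(hv)\,dv$. A method 2 resample is conditionally Poisson, with a mean measure that puts unit mass at each $X_i/h$. The following local setting covers both.

Let $\nu$ be a finite measure on $D=[-2,7]$, and under $P$ let $\Pi$ be a Poisson process with mean measure $\nu$. For $\theta=(u,s)$, with $-1\le u\le6$ and $s>-\frac12$, put
$$q(v)=q_\theta(v)=1+sw(u-v),\qquad \ell_\theta=\int\log q\,d\Pi-\int(q-1)\,d\nu.$$
Under the probability $dP_\theta=e^{\ell_\theta}dP$, the process $\Pi$ is Poisson with mean measure $dQ=q\,d\nu$. The mean and variance of $\ell_\theta$ under $P_\theta$ are
$$H=\int(q\log q-q+1)\,d\nu,\qquad\sigma^2=\int q\log^2q\,d\nu.$$
Since $H$ is convex in $s$ and vanishes at $s=0$,
$$s\,\partial H/\partial s\ge H.\tag{A.1}$$
For a closed interval $J\subset[0,5]$ of length at least 1, define
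$$p(\nu,J,c)=P\Big[\sup_{u\in J,\ -1/2<s\le\bar s}\{\ell_\theta-b(s)\}\ge c\Big].$$

Throughout, $L\to\infty$ and $c/L\to1$, and $C$ is a constant whose value may change. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$, uniformly in the parameters concerned. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible $P_\theta$ probability.

We use three elementary facts. First, $w$ is twice continuously differentiable, $w^{1/3}$ is Lipschitz, and
$$|w'|\le Cw^{2/3},\qquad|w''|\le Cw^{1/3}.\tag{A.2}$$
Second,
$$1-\cos(x-y)\le2\{(1-\cos x)+(1-\cos y)\}.\tag{A.3}$$
Third, Bernstein's inequality states that
$$P\Big\{\Big|\int f\,d(\Pi-\nu)\Big|\ge y\Big\}\le2\exp\Big\{-\frac{y^2}{2\int f^2d\nu+\frac23y\sup|f|}\Big\}.$$
By Doob's inequality, the bound for $f=1$ also applies to $\sup_v|(\Pi-\nu)[-2,v]|$.

### A.2 The Exceedance Probability for One Block

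**Lemma A.1.** Suppose that $m\to\infty$, that $L/m\to\tau\in[0,\infty]$, and that $\bar\nu=\nu/m$ converges weakly on $D$ to a measure $\nu_0$ whose density is bounded away from zero and infinity. Then
$$p(\nu,J,c)\sim\frac{e^{-c}}{\log(e+L/m)}\int_JA(u)\,du,$$
where $A$ depends only on $\nu_0$ and $\tau$ and is bounded away from zero and infinity.

*Proof.* The measures $\nu$ may be atomic. Their convergence is uniform over compact sets of continuous functions, and intervals of fixed length have $\bar\nu$-mass bounded below. Put
$$I=\frac{ms^2}{1+|s|},\qquad\eta=(L/m)^{1/2},\qquad\gamma=\frac1{100},\qquad\rho=L^{-1/2+\gamma}.$$
Since $w\le1$, and $w\ge\frac12$ on an interval, we have for all $s>-\frac12$
$$\int(q-1-\log q)\,d\nu\asymp I,\qquad H\asymp I\log(2+|s|),\qquad\sigma^2\asymp I\log^2(2+|s|).\tag{A.4}$$

*Step 1: Discretization.* Let $G$ be the event that $\sup_v|(\Pi-\nu)[-2,v]|\le C\{(mL)^{1/2}+L\}$, with $C$ so large that $P(G^c)\le e^{-3L}$. Define
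$$\Theta=[-1,6]\times\{s\in(-\tfrac12,\bar s]:|s|\le\eta L\}.$$
On $G$, integration by parts and (A.4) give
$$\ell_\theta\le C|s|\{(mL)^{1/2}+L\}-I/C.$$
So $\ell_\theta>0$ forces $|s|/(1+|s|)\le C(\eta+\eta^2)$. The restriction $|s|\le\eta L$ is active only if $\eta<\bar s/L$, and in that case $\ell_\theta>0$ forces $|s|\le C\eta$. Hence on $G$ all exceedances occur in $\Theta$.

In the coordinates $(u,s/\eta)$, the set $\Theta$ is a rectangle with sides between 1 and $2L$. A partial derivative in these coordinates is
$$\partial\ell_\theta=\int\frac{\partial q}{q}\,d(\Pi-\nu)-\int\frac{\partial q}{q}(q-1)\,d\nu.$$
The function $\partial q/q$ is bounded by $C\eta L$ and has total variation at most $C\eta L^2$. Since $\eta\le L^{1/2}$, it follows that $\ell$ is $CL^4$-Lipschitz on $G$. Therefore a bound on $\ell$ that holds w.o.p. at each point holds w.o.p. on $G$ at all points simultaneously, up to an error $L^{-1}$. To see this, take a union bound over a fine net of $L^C$ points.

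*Step 2: Change of measure.* Put
$$M=\max_\Theta\{\ell_\theta-b(s)\},\qquad V=\int_\Theta e^{\ell_\theta-b(s)-M}du\,ds,\qquad\psi(y)=e^{-y}1(y\ge0).$$
Let $\mathcal E$ be the intersection of $G$ with the event defining $p$. On $\mathcal E$ we have $M\ge c$. Multiplying the indicator of $\mathcal E$ by $V/V$ and applying Fubini's theorem gives
$$e^cP(\mathcal E)=\int_\Theta e^{-b(s)}E_\theta\{\psi(M-c)/V;\ \mathcal E\}\,du\,ds.\tag{A.5}$$
On $G\cap\{M\ge c\}$ the maximizer satisfies $b\le\ell\le L^C$. Because $|b'|\le4(1+b)^2$, Step 1 then gives $V\ge\eta L^{-C}$. The area of $\Theta$ is at most $C\eta L$. With negligible error in (A.5), we may therefore discard events of negligible $P_\theta$ probability, and outcomes for which $e^{-b(s)}\psi(M-c)\le\exp(-L^\gamma)$. In particular we assume that $b(s)\le L^\gamma$.

*Step 3: Localization in $s$.* Markov's inequality for $\exp\{(\ell_{\theta'}-\ell_\theta)/2\}$ gives
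$$P_\theta(\ell_{\theta'}-\ell_\theta\ge y)\le\exp\Big\{-\frac y2-\frac12\int(q_\theta^{1/2}-q_{\theta'}^{1/2})^2d\nu\Big\}.\tag{A.6}$$
Thus $|M-\ell_\theta|\le L^\gamma$ w.o.p. on $G$. By (A.4) and Bernstein's inequality, $|\ell_\theta-H|\le L^\gamma(1+H^{1/2})$ w.o.p. If $|H-c|>L^{1/2+2\gamma}$, these bounds imply that $|M-c|\ge L^\gamma$. We may therefore restrict (A.5) to the *core*, defined by
$$|H-c|\le L^{1/2+2\gamma},\qquad b(s)\le L^\gamma.$$
On the core, (A.4) gives
$$\frac{L}{C\log L}\le I\le CL,\qquad \frac LC\le\sigma^2\le CL\log L,\qquad\frac\eta L\le|s|=o(\eta L).$$
Also $s=o(\bar s)$, because $s\ge L^{1/2}$ implies $s\le C\bar s/m$. So the upper limits on $|s|$ in $\Theta$ do not cut the core. Finally, $s+\frac12\ge L^{-\gamma}/C$.

For $\theta$ in the core, $P_\theta(G^c)\le P_\theta(\ell_\theta>2L)+e^{2L}P(G^c)$ is negligible. Thus $G$ holds w.o.p.

*Step 4: Laplace approximation.* Fix $\theta$ in the core. For $\theta'=(u',s')$ put $\Delta=(u'-u,\ (s'-s)/s)^{\mathsf T}$. The function
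$$\frac{sw(u-\cdot)-s'w(u'-\cdot)}{\{(s-s')^2+s^2(u-u')^2\}^{1/2}}$$
is a linear combination, with a unit coefficient vector, of $w(u'-\cdot)$ and $\{w(u-\cdot)-w(u'-\cdot)\}/(u-u')$. (The quotient is read as a derivative when $u=u'$.) Such combinations form a compact set of nonzero continuous functions, so their $L^2(\bar\nu)$ norms are bounded below. Hence
$$\int(q_\theta^{1/2}-q_{\theta'}^{1/2})^2d\nu\ge\frac{m\{(s-s')^2+s^2(u-u')^2\}}{C(1+|s|+|s'|)}\ge\frac IC\min(|\Delta|^2,1).$$
For the last step, consider $|s'|\le2|s|$ and $|s'|>2|s|$ separately. By (A.6), w.o.p.,
$$\ell_{\theta'}-b(s')\le\ell_\theta-b(s)-2L^\gamma\quad\text{for all }\theta'\in\Theta\text{ with }|\Delta|\ge\rho.\tag{A.7}$$

If $u$ is farther than $\rho$ from $J$, then $\mathcal E$ and (A.7) imply $M\ge c+2L^\gamma$, so $u$ may be discarded. If $u\in J$ is farther than $\rho$ from its endpoints, then w.o.p. $\mathcal E$ coincides with $G\cap\{M\ge c\}$. For the remaining $u$, which fill a set of length $4\rho$, that replacement gives an upper bound. It thus suffices to evaluate $E_\theta\{\psi(M-c)/V;G\}$ for $u\in[-\frac12,\frac{11}2]$.

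Let $|\Delta|\le2\rho$, and define the following functions of $v$:
$$r=\frac{q_{\theta'}}{q_\theta}-1,\qquad g=\frac{s}{q_\theta}\begin{pmatrix}w'(u-v)\\w(u-v)\end{pmatrix},\qquad z=w(u-v)+\frac1{1+|s|}.$$
Put $t=|s|/(1+|s|)$. Then $L^{-1}\le z\le2$, $q_\theta\asymp(1+|s|)z$, and $\rho\le z^{1/3}$. Taylor's theorem and (A.2) yield
$$|g|\le Ctz^{-1/3},\qquad|r-\Delta^{\mathsf T}g|\le C\rho^2tz^{-2/3},\qquad t^2\,dQ\le CIz\,d\bar\nu.$$
Consequently $\int|g|^2dQ\le CI$, and
$$\sup|r|\le CL^{-1/6+\gamma},\qquad\int r^2dQ\le CL^{2\gamma},\qquad\int(r-\Delta^{\mathsf T}g)^2dQ\le CL^{-2/3+4\gamma}.$$
The matrix $\Sigma=\int gg^{\mathsf T}dQ$ has both eigenvalues of order $I$. The lower bound follows from $q\le1+|s|$ and the compactness argument above.

Now write
$$\ell_{\theta'}-\ell_\theta=\int\log(1+r)\,d(\Pi-Q)-\int\{r-\log(1+r)\}\,dQ.$$
The last integral is $\frac12\Delta^{\mathsf T}\Sigma\Delta+O(L^{-1/6+3\gamma})$. The function $\log(1+r)-\Delta^{\mathsf T}g$ is $O(L^{-1/6+2\gamma})$ in both the supremum and $L^2(Q)$ norms, so Bernstein's inequality controls its contribution to the first integral. Also $b(s')-b(s)=O(\rho L^{2\gamma})$. With $Z=\Sigma^{-1/2}\int g\,d(\Pi-Q)$, we obtain w.o.p., simultaneously for $|\Delta|\le\rho$,
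$$\ell_{\theta'}-b(s')=\ell_\theta-b(s)+\Delta^{\mathsf T}\Sigma^{1/2}Z-\tfrac12\Delta^{\mathsf T}\Sigma\Delta+O(L^{-1/10}).$$
The vector $Z$ has identity covariance, and $\sup|\Sigma^{-1/2}g|\le L^{-1/7}$. So $|Z|\le\log L=o(\rho I^{1/2})$ w.o.p. Maximizing and integrating the quadratic, and using (A.7), gives w.o.p.
$$M=\ell_\theta-b(s)+\tfrac12|Z|^2+o(1),\qquad V=\{1+o(1)\}\frac{2\pi|s|}{(\det\Sigma)^{1/2}}.\tag{A.8}$$
The $o(1)$ terms have nonrandom bounds that are uniform over the core.

*Step 5: The overshoot.* We use the smoothing method of Stone (1965). Under $P_\theta$, split $\Pi$ into independent Poisson processes $\Pi'$ and $\Pi''$ with mean measures $(1-L^{-\gamma})Q$ and $L^{-\gamma}Q$. Let $Z'$ be the centered contribution of $\Pi'$ to $Z$. Then $|Z-Z'|\le L^{-\gamma/2}\log L$ w.o.p. Hence $M-c=W+o(1)$ w.o.p., where
$$W=\ell_\theta-b(s)+\tfrac12|Z'|^2-c.$$
Conditioning on $\Pi'$ gives
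$$|E_\theta e^{i\xi W}|\le\exp\Big[-L^{-\gamma}\int\{1-\cos(\xi\log q)\}\,dQ\Big].$$

Fix $B\ge1$, put $\beta=1/(6B)$, and let $|\xi|\le B$. Take two intervals of fixed length on which $w(u-v)$ lies in $[\frac12,\frac12+\beta]$ and $[\frac12+2\beta,\frac12+3\beta]$, respectively. The values of $\log q$ on the two intervals differ by between $t/C$ and $1/B$. By (A.3), $1-\cos(\xi\log q)\ge\xi^2t^2/C$ throughout one of them. Each has $Q$-mass at least $m(1+|s|)/C$, so the integral above is at least $I\xi^2/C$. Thus $E_\theta e^{i\xi W}$ is negligible for $\rho\le|\xi|\le B$.

For $|\xi|\le\rho$, dropping $b(s)$ and $Z'$ from $W$ costs $O(\rho L^\gamma)$. The cubic remainder in the cumulant function of $\ell_\theta$ is $O(\rho^3\sigma^2\log L)$. Hence
$$E_\theta e^{i\xi W}=\exp\{i\xi(H-c)-\tfrac12\sigma^2\xi^2\}+O(L^{-1/2+4\gamma}).$$
Let $\chi$ be continuous and integrable, with a Lipschitz, compactly supported Fourier transform. Fourier inversion gives
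$$E_\theta\chi(W)=\phi_\sigma(H-c)\int\chi+O(L^{-1+5\gamma}),$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density.

For each $\delta>0$ there are such functions $\chi_\pm$, with integrals within $\delta$ of 1, that satisfy $\chi_-(y)\le\psi(y')\le\chi_+(y)$ whenever $|y-y'|$ is small enough. To construct them, first find Schwartz functions with these bracketing properties. Approximate them, to within a small multiple of $(1+y^2)^{-1}$, by Schwartz functions with compactly supported transforms. Then subtract or add a small multiple of $y^{-2}\sin^2y+(y+1)^{-2}\sin^2(y+1)$.

Combining this with (A.8), we find that $E_\theta\{\psi(M-c)/V;G\}$ lies between the two values of
$$\frac{(\det\Sigma)^{1/2}}{2\pi|s|}\big\{(1\pm2\delta)\phi_\sigma(H-c)\pm C_\delta L^{-1+5\gamma}\big\}.\tag{A.9}$$

*Step 6: Integration.* Fix $u$ and the sign of $s$. By (A.1), the core is an interval of length $O(L^{-1/2+2\gamma})$ in $\log|s|$. Since $(\det\Sigma)^{1/2}\le CL$, the error term in (A.9) contributes $O(L^{-1/2+7\gamma})=o(1/\log L)$ to (A.5).

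Across this interval, $\det\Sigma$, $\sigma$, and $s\,\partial H/\partial s$ change by factors $1+o(1)$. Take $H$ as the variable of integration and let $\delta\to0$. The positive values of $s$ contribute $1+o(1)$ times
$$A_L(u,s)=\frac{e^{-b(s)}(\det\Sigma)^{1/2}}{2\pi s\,\partial H/\partial s}=\frac{e^{-b(s)}|s|\,\big(\det\int\Omega\,q^{-1}d\bar\nu\big)^{1/2}}{2\pi\big|\int w\log q\,d\bar\nu\big|},$$
evaluated at the positive root of $H=c$. Here $\Omega=(w',w)^{\mathsf T}(w',w)$, and $w$ and $w'$ have argument $u-v$. By (A.4) and $s\,\partial H/\partial s\asymp H$, this contribution is of exact order $1/\log(2+s)\asymp1/\log(e+L/m)$.

Negative $s$ enter the core only if $\tau<\infty$. The function $e^{-b}$, extended by zero to the left of $-\frac12$, is uniformly continuous. So negative $s$ contribute $A_L(u,s)+o(1)$ at the negative root, with $A_L$ read as zero if there is no root. This covers the case where the barrier cuts the core interval, because $e^{-b}\to0$ on the whole interval in that case.

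It remains to pass to the limit for fixed $u$.

- If $\tau=0$, both roots tend to zero, and each contribution tends to $(\det\int\Omega\,d\nu_0)^{1/2}/(2\pi\int w^2d\nu_0)$.
- If $0<\tau<\infty$, the contributions converge to their values for $\nu_0$ at the roots of $\int(q\log q-q+1)\,d\nu_0=\tau$, with the same convention for a missing root.
- If $\tau=\infty$, the positive root diverges, with $\log s\sim\log(L/m)$. By (A.2), $s\Omega/q\to\Omega/w$ uniformly, the limit being zero where $w=0$. Hence $A_L\log s\to(\det\int\Omega w^{-1}d\nu_0)^{1/2}/(2\pi\int w\,d\nu_0)$.

Dominated convergence in $u$ completes the proof. ∎

### A.3 Blocks With Atypical Data

**Lemma A.2.** (a) If $\nu(D)\le L^4$, then $p(\nu,J,c)\le L^Ce^{-c}$.

(b) Let $\nu$ consist of unit masses at $v_1,\ldots,v_k$, where $1\le k\le(\log L)^4$. Call $u$ *degenerate* if two of the weights $w(u-v_i)$ are positive and differ by less than $L^{-1/5}$. Then
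$$p(\nu,J,c)\le Ck^5e^{-c}\{(\log L)^{-1}+F\},$$
where $F$ is the proportion of degenerate points in a grid on $[0,5]$ that depends only on $k$ and $L$.

*Proof.* (a) Outside an event of probability at most $\exp(-L^4)$, we have $\Pi(D)\le10L^4$, and then $\ell$ is $L^C$-Lipschitz in $(u,s)$. Apply the bound $P(\ell_\theta\ge c-1)\le e^{1-c}$ on a net of $L^C$ points.

(b) For $s<0$ we have $\ell_\theta\le k<c$, so only $s\ge0$ matters. There
$$|\partial q^{1/2}/\partial u|\le C\bar s^{1/2},\qquad|\partial q^{1/2}/\partial s^{1/2}|\le1.$$
Take a product grid with spacings of order $1/(k\bar s^{1/2})$ in $u$ and $1/k$ in $s^{1/2}$. Choose the constants so that $|q_{\theta'}^{1/2}-q_\theta^{1/2}|\le1/(4k)$ whenever $\theta'$ is in the cell of the grid point $\theta$.

Let $N_i$ be the count at $v_i$, and put $q_i=q_\theta(v_i)\ge1$. In the cell of $\theta$,
$$\ell_{\theta'}-\ell_\theta\le\sum_i(N_i-q_i)\log\frac{q_{\theta'}(v_i)}{q_i}\le Y,\qquad Y=\frac1k\sum_i\frac{|N_i-q_i|}{q_i^{1/2}}.$$
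So the probability of an exceedance in the cell is at most
$$E_\theta(e^{-\ell_\theta};\ \ell_\theta+Y\ge c)\le e^{-c}E_\theta\exp(2Y-|\ell_\theta-c|).$$
Put $\zeta=|H-c|/\{k(L\log L)^{1/2}\}$. Since $|\ell_\theta-H|\le kY(L\log L)^{1/2}$, we have $\zeta\le Y+|\ell_\theta-c|$. The last expectation is therefore at most $e^{-\zeta/2}E_\theta\exp(3Y-\frac12|\ell_\theta-c|)$.

Split each count into independent Poisson halves, $N_i=N_i'+N_i''$, and define $Y'$ and $Y''$ from the centered halves. Then $e^{3Y}\le\frac12(e^{6Y'}+e^{6Y''})$. Jensen's inequality and $q_i\ge1$ give $E_\theta e^{6Y'}\le C$. In each of the two terms, condition on the half that appears in it. This bounds the cell probability by
$$Ce^{-c}e^{-\zeta/2}\,\Gamma,\qquad\Gamma=\sup_yP_\theta\Big(y\le\sum_iN_i''\log q_i\le y+1\Big).\tag{A.10}$$

Grid points with $H<0.9c$ have $\zeta\ge L^{1/3}$ and contribute a negligible multiple of $e^{-c}$. For the others, (A.1) gives $\partial H/\partial s^{1/2}\ge(L\log L)^{1/2}$. Hence for each $u$ the sum of $e^{-\zeta/2}$ over these grid values of $s$ is at most $Ck^2$.

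At such a point,
$$0.9c\le H\le s(\log L)\sum_iw(u-v_i).$$
Thus $s\ge\bar s/k$, and the weights sum to at least $\frac32$. Label the two largest weights $w_1\ge w_2$. Then $w_2\ge1/(2k)$ and $q_1\ge q_2\ge\bar s/(2k^2)$, so $f_i=\log q_i\asymp\log L$ for $i=1,2$.

The concentration inequality of Esseen (1968) states that, for any random variable $U$ and any $k>0$,
$$\sup_yP(y\le U\le y+k)\le Ck\int_{|\xi|\le1/k}|Ee^{i\xi U}|\,d\xi.$$
It gives
$$\Gamma\le Ck\int_{|\xi|\le1/k}\exp\Big[-\frac{\bar s}{4k^2}\{(1-\cos\xi f_1)+(1-\cos\xi f_2)\}\Big]d\xi.$$
Keeping only the first cosine and using periodicity, we get $\Gamma\le Ck^2\bar s^{-1/2}$.

If $u$ is not degenerate, then $\frac12L^{-1/5}\le f_1-f_2\le\log(2k)\le k$. By (A.3), the integrand is then negligible for $1/f_1\le|\xi|\le1/k$. The remaining range gives $\Gamma\le Ck^2\bar s^{-1/2}/\log L$. Summing (A.10) over $s$, and then over the $O(k\bar s^{1/2})$ grid values of $u$, proves the assertion. ∎

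**Lemma A.3.** In the setting of Lemma A.1, suppose that $\nu$ has a density between $m/C$ and $Cm$. Let $\hat\nu$ be a Poisson process with mean measure $\nu$. Then
$$E|p(\hat\nu,J,c)-p(\nu,J,c)|=o\{p(\nu,J,c)\}.$$

*Proof.* Let $\mathcal G$ be the event that $\sup_v|(\hat\nu-\nu)[-2,v]|\le m^{3/4}$, so that $P(\mathcal G^c)\le2\exp(-m^{1/2}/C)$. Every sequence of realizations in $\mathcal G$ satisfies $\hat\nu/m\to\nu_0$. By Lemma A.1, the ratio of the two probabilities therefore tends to 1 uniformly on $\mathcal G$. Since $p(\nu,J,c)\ge e^{-c}/(C\log L)$, it remains to prove that
$$E\{p(\hat\nu,J,c);\mathcal G^c\}=o(e^{-c}/\log L).$$

If $m>L^3$, use $p\le1$. Otherwise $k=\hat\nu(D)$ exceeds $L^4$ with probability at most $\exp(-L^4)$, and we may ignore that event. If $(\log L)^3<m\le L^3$, then $P(\mathcal G^c)$ is negligible and Lemma A.2(a) suffices.

Suppose that $m\le(\log L)^3$. The event $k>(\log L)^4$ has negligible probability, and Lemma A.2(a) disposes of it. If $k=0$, then $p=0$. Given $k$, the atoms are independent with bounded density. The set $\{v\in(-1,1):|w(v)-y|\le\delta\}$ has length at most $C\delta^{1/(2a)}$, uniformly in $y$. Hence $E(F\mid k)\le Ck^2L^{-1/(10a)}$. By Lemma A.2(b), the remaining expectation is at most
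$$Ce^{-c}\Big\{\frac{E(k^5;\mathcal G^c)}{\log L}+(\log L)^{28}L^{-1/(10a)}\Big\}.$$
The Cauchy–Schwarz inequality gives $E(k^5;\mathcal G^c)\le Cm^5\exp(-m^{1/2}/C)$. This tends to zero however slowly $m$ diverges. ∎

### A.4 Proof of Theorem 3.1

Divide $h^{-1}\mathcal S$ into order $h^{-1}=e^L$ consecutive closed intervals $J_j$, with lengths between 2 and $\frac52$. Let $E_j$ be the event that $R\{x,E\hat\lambda(x)\}\ge c$ for some $x\in hJ_j$, and put $p_j=p_j(c)=P(E_j)$. Define $E_j^*$ and $p_j^*=P(E_j^*\mid\mathcal X)$ likewise for the resample. The event $E_j$ depends only on the points in the open 1-neighborhood $D_j$ of $J_j$. These neighborhoods are disjoint for nonadjacent indices.

Translate $J_j$ so that it starts at zero, and let $m_j$ be the value of $h\lambda$ there. By (3), the mean measure has a density between $m_j/C$ and $Cm_j$ on $D$. By (4) and weak compactness, every sequence of blocks has a subsequence to which Lemmas A.1 and A.3 apply. Therefore, uniformly in $j$ and in $|c-L|\le L^{1/2}$,
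$$p_j\asymp\frac{e^{-c}}{\log(e+L/m_j)},\qquad\frac{p_j(c+z)}{p_j(c)}\to e^{-z},\qquad E|p_j^*-p_j|=o(p_j).\tag{A.11}$$
Apply the same lemmas to $J_j$, $J_{j+1}$, and their union. The integral in Lemma A.1 is additive, so inclusion–exclusion gives
$$P(E_j\cap E_{j+1})=o(p_j),\qquad E\{P(E_j^*\cap E_{j+1}^*\mid\mathcal X)\}=o(p_j).\tag{A.12}$$

Define $c_h=\inf\{c:\sum_jp_j(c)\le1\}$. The first part of (A.11) gives $L-\log\log L-C\le c_h\le L+C$. The second gives $\sum_jp_j(c_h+z)\to e^{-z}$. Take $c=c_h+z$. Then
$$\max_jp_j\to0,\qquad\sum_jp_j\to e^{-z},\qquad\sum_jP(E_j\cap E_{j+1})\to0.\tag{A.13}$$
By (A.11) and (A.12), the bootstrap versions of (A.13) hold in probability.

Fix $r$, and sum $P(E_{j_1}\cap\cdots\cap E_{j_r})$ over $j_1<\cdots<j_r$. The terms with no adjacent indices factorize, and their sum tends to $e^{-rz}/r!$. Every other term factorizes over runs of consecutive indices. Bound the probability of each run of length at least 2 by that of its first pair. These terms then total at most
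$$C_r\Big(1+\sum_jp_j\Big)^r\sum_jP(E_j\cap E_{j+1})\to0.$$
By the method of factorial moments, the number of events that occur is asymptotically Poisson with mean $e^{-z}$. Thus $P(T<c_h+z)\to\exp(-e^{-z})$.

The same argument applies conditionally to $T^*$. The limit is continuous and strictly increasing, so $\hat c-c_h\to-\log\log(1/\alpha)$ in probability, and (5) follows. ∎

### A.5 Proof of Theorem 3.2

Let $\nu$ be a measure on the rescaled line, with integer total mass $n\ge h^{-1}$ and $\max_j\nu(D_j)\le h^{3/4}n$. Compare a Poisson process $\Pi$ of mean measure $\nu$ with $n$ independent points drawn from $\nu/n$. On a union $U$ of a fixed number of the sets $D_j$, the law of the latter has density
$$\frac{P[\mathrm{Poisson}\{n-\nu(U)\}=n-y]}{P\{\mathrm{Poisson}(n)=n\}},\qquad y=\Pi(U),\tag{A.14}$$
relative to the law of the former. By Stirling's formula this density is bounded. It tends to 1 uniformly for $|y-\nu(U)|\le Ch^{1/4}n^{1/2}$.

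Suppose that (A.13) holds for $\Pi$. Intersect each $E_j$ with the event $|\Pi(D_j)-\nu(D_j)|\le h^{1/4}n^{1/2}$. By Bernstein's inequality and the bound on (A.14), the parts removed have total probability $O\{h^{-1}\exp(-h^{-1/4}/C)\}$ under either law.

In the factorial moments of Section A.4, fixing the sample size now multiplies the terms without adjacent indices by $1+o(1)$, and the other terms by a bounded factor. The Poisson limit is therefore unchanged.

For method 3, apply this with $\nu$ equal to the rescaled data measure. Its mass conditions hold with probability tending to 1, by Bernstein's inequality, because each $D_j$ has expected count $O(h\int\lambda)$ and $h\int\lambda\to\infty$.

For data of fixed size, apply it also with $\nu(dv)=h\lambda(hv)\,dv$ to obtain the limit law of $T$. The expectations in (A.11) and (A.12) are of nonnegative functions of the points in at most two sets $D_j$. Since (A.14) is bounded, they remain $o(p_j)$, where $p_j$ still denotes the Poisson probability. The bootstrap limits then follow as before. ∎

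### A.6 Proof of Theorem 3.3

Put $c=L-L^{3/4}$. For the true process, $\ell_\theta\le1$ when $s<0$. When $0\le s\le\bar s$, we have $H\le\bar sm\kappa\log L\le L/2$ and $\sigma^2\le CL\log L$. Bernstein's inequality gives
$$P(\ell_\theta\ge c-1)\le e^{1-c}P_\theta(\ell_\theta\ge c-1)\le\exp\{-c-L/(C\log L)\}.$$
Use the net from Lemma A.2(a) and sum over the $O(e^L)$ blocks. This shows that $P(T\ge c)\to0$.

With probability tending to 1, at least $1/(Ch)$ disjoint windows each contain exactly five data points, all of weight at least $0.9$ at the center $u$ of the window. For the resampling measure in such a window, $H>2L$ at $s=\bar s$. Choose $s$ so that $H=c+L^{2/3}$. Since $\sigma^2\le CL\log L$, Chebyshev's inequality gives $P_\theta(|\ell_\theta-H|\le L^{2/3})\ge\frac12$.

The conditional probability that $\ell_\theta\ge c$ in the resample is therefore at least $\frac12\exp(-c-2L^{2/3})$, which is of larger order than $h$. The windows are resampled independently, so $P(T^*\ge c\mid\mathcal X)\to1$ in probability. Hence $P(T<c\le\hat c)\to1$. ∎
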